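# On the Global Failure of Actor-Critic Algorithm with an Exponentially Accurate Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time analyses of actor-critic algorithms show convergence to a stationary point up to a bias set by the approximation error of the critic. One expects a tiny error to cost little reward, at least for a tabular softmax actor, which is globally convergent with exact gradients. We show that this expectation is false. In the infinite-horizon average reward setting, we construct MDPs with $O(H)$ states, at most four actions per state and constant mixing time. Each comes with a state-aggregation TD(0) critic whose error is $2^{-\Omega(H)}$ at every state under every policy. We run on-policy actor-critic with a tabular softmax actor, stationary samples, stepsizes $\beta_0/\sqrt{t+1}$ and increasingly accurate estimates of the TD fixed point. From every initialization and for every $\beta_0$, the average reward almost surely ends within $\varepsilon$ of the *worst* possible value and stays there. Here $\varepsilon\in[1/H,1/100]$, and the stationary distributions of any two policies differ by a factor $O(1/\varepsilon)$. Conversely, in MDPs that restart at a constant rate and allow at most $D$ decisions between restarts, the asymptotic loss is at most $2^{D+1}$ times the critic's error.

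## 1 Introduction

Actor-critic algorithms [Konda and Tsitsiklis, 2000] improve a policy by stochastic gradient steps in which a learned critic stands in for the value function. A linear critic trained by temporal difference (TD) learning makes these steps biased. Qiu et al. [2019] quantified the effect in the average reward setting: the mean squared gradient norm falls at rate $T^{-1/2}$ to a floor proportional to the critic's squared approximation error. Later analyses improved the sample complexity or removed the inner loop, and retain a floor of this kind [Wu et al., 2020, Xu et al., 2020, Chen and Zhao, 2023].

These bounds do not say how much reward the floor costs. The most favorable case is a tabular softmax actor in an MDP where every state is visited often. Exact gradient ascent then converges to an optimal policy [Agarwal et al., 2021, Mei et al., 2020], so any loss is due to the critic. Greedy policy iteration turns a uniform critic error $\mathcal E$ into a loss of order $\mathcal E$, with a constant polynomial in the horizon [Bertsekas and Tsitsiklis, 1996]. We ask whether the gradient actor does as well.

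Earlier results leave this open. Bhatnagar et al. [2009] and Tadić and Doucet [2017] show that a sufficiently small bias brings the iterates near the stationary set, with constants that depend on the instance. Global bounds such as that of Gaur et al. [2024] require a non-degenerate Fisher matrix, which softmax policies do not have uniformly. The closest negative result is by Li et al. [2023], who show that exact softmax policy gradient can need exponential time, although it still converges to the optimum. Nota and Thomas [2020] obtain a pessimal limit by dropping a discount factor from the gradient, and Gözel [2026] computes a suboptimal equilibrium caused by an aliased critic. In both of these examples the bias is large.

**Main Contribution.** **(1)** We construct rapidly mixing MDPs on which an exponentially accurate TD(0) critic drives the tabular softmax actor to nearly the worst average reward, permanently. The features are fixed and the sampling is on-policy, so no adversary acts during the run. **(2)** The failure is global. It occurs with probability one, from every initialization, for the stochastic iterates with stepsizes $\beta_0/\sqrt{t+1}$. **(3)** For MDPs with restarts and finite decision depth $D$, we prove that an error below $2^{-\Theta(D)}$ is enough. The critic therefore needs $\Theta(D)$ correct bits in the worst case. To our knowledge, this is the first proof that the global convergence of on-policy softmax policy gradient can be destroyed by an exponentially small TD approximation error.

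## 2 Background

Let $\mathcal S$ be a finite state space, with finite action sets $\mathcal A(s)$ and rewards $r(s,a)\in[-1,1]$. We work with *restart MDPs*, whose transition kernel is

$$\mathbb P(\cdot\mid s,a)=(1-\gamma)\nu+\gamma P(\cdot\mid s,a).$$

Here $\gamma\in(0,1)$, the distribution $\nu$ has full support, and $P$ is a kernel. Under every policy $\pi$, the chain is within total variation distance $\gamma^t$ of its stationary distribution after $t$ steps. That distribution satisfies $d^\pi=(1-\gamma)\nu+\gamma d^\pi P_\pi$.

Let $U^\pi=r_\pi+\gamma P_\pi U^\pi$ be the discounted value function of $P$. The average reward is

$$J(\pi)=(1-\gamma)\,\nu^\top U^\pi,$$

and the differential value function $V^\pi$ equals $U^\pi$ up to an additive constant. We write $J^*$ and $J_{\min}$ for the largest and smallest values of $J$. The *decision depth* is the largest number of visits to states with more than one action along a path of $P$.

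## 3 Actor-Critic Algorithm

We study Algorithm 1 of Qiu et al. [2019] with the tabular softmax policy $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$, and write $\pi_t=\pi_{\theta_t}$.

### 3.1 Actor Step

At iteration $t$ the critic returns $(\widehat\omega_t,\widehat\mu_t)$. The actor draws $s_t\sim d^{\pi_t}$, $a_t\sim\pi_t(\cdot\mid s_t)$ and $s_t'\sim\mathbb P(\cdot\mid s_t,a_t)$, and sets

$$\begin{aligned}\delta_t&=r(s_t,a_t)-\widehat\mu_t+\phi(s_t')^\top\widehat\omega_t-\phi(s_t)^\top\widehat\omega_t,\\ \theta_{t+1}&=\theta_t+\beta_t\,\delta_t\,\nabla_\theta\log\pi_{\theta_t}(a_t\mid s_t),\qquad \beta_t=\beta_0/\sqrt{t+1}.\end{aligned}\tag{1}$$

### 3.2 Critic Step

We assume that the feature matrix $\Phi$, with rows $\phi(s)^\top$, has full column rank and that $\Phi\omega\ne\mathbf 1$ for all $\omega$. Then $A_\pi=\mathbb E[\phi(s)(\phi(s)-\phi(s'))^\top]$ has a positive definite symmetric part [Tsitsiklis and Van Roy, 1999]. The TD(0) fixed point is $\omega^*(\pi)=A_\pi^{-1}\mathbb E[\phi(s)(r-J(\pi))]$. We define

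$$\overline\lambda=\min_\pi\lambda_{\min}(A_\pi+A_\pi^\top),\qquad \mathcal E=\max_\pi\min_{c\in\mathbb R}\|V^\pi-\Phi\omega^*(\pi)-c\mathbf 1\|_\infty .$$

The error is measured modulo constants because constants cancel in $\delta_t$.

**Assumption 3.1.** *Let $\mathcal F_t$ be the history up to $\theta_t$. For some constant $R$, we have $|\widehat\mu_t|+\|\widehat\omega_t\|\le R$ and $\mathbb E[\|\widehat\omega_t-\omega^*(\pi_t)\|^2\mid\mathcal F_t]\le R/(t+1)$. Given $\mathcal F_t$, the actor's sample is independent of $(\widehat\omega_t,\widehat\mu_t)$.*

The exact fixed point satisfies this assumption. By Corollary 4.4 of Qiu et al. [2019], so does their projected TD(0) routine with $(t+1)^3$ inner iterations.

An *aggregation critic* partitions $\mathcal S$ into cells and uses the indicators of all cells but one as features. Let $\widehat U^\pi$ be the function that is constant on cells and solves the contracting system

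$$\widehat U^\pi(C)=\mathbb E_{s\sim d^\pi}\big[(r_\pi+\gamma P_\pi\widehat U^\pi)(s)\,\big|\,s\in C\big]\quad\text{for every cell }C.\tag{2}$$

Averaging (2) over the cells gives $J(\pi)=(1-\gamma)\nu^\top\widehat U^\pi$. Hence the TD error of $\widehat U^\pi$ has mean zero on each cell, and $\Phi\omega^*(\pi)$ equals $\widehat U^\pi$ up to a constant.

## 4 Theoretical Results

**Theorem 4.1** (Global Failure). *There is an absolute constant $C$ such that, for every integer $H\ge C$ and every $\varepsilon\in[1/H,1/100]$, some restart MDP and aggregation critic have the following properties.*

1. *There are at most $CH$ states and at most four actions per state. Moreover $\gamma=7/8$, the decision depth is $H+1$, and $J^*-J_{\min}\ge1/12$.*
2. *We have $\overline\lambda\ge H^{-C}$ and $H^{-C}\le d^\pi(s)\le(C/\varepsilon)\,d^{\pi'}(s)$ for all $\pi,\pi',s$.*
3. *The critic's error satisfies $\mathcal E\le H^C(2/3)^H$.*
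4. *For every $\theta_0$ and every $\beta_0>0$, under Assumption 3.1, the iterates (1) satisfy*
$$\limsup_{t\to\infty}J(\pi_t)\le J_{\min}+\varepsilon\quad\text{almost surely.}$$

**Theorem 4.2** (Sufficient Accuracy). *In any restart MDP of decision depth $D<\infty$, with any features as in §3.2 and under Assumption 3.1, the iterates (1) satisfy*
$$\limsup_{t\to\infty}\,[J^*-J(\pi_t)]\le2^{D+1}\mathcal E\quad\text{almost surely.}$$

The proofs are in Supplementary Material §F and §B, respectively. The theorems have the following consequences.

- **No polynomial error bound:** Fix $\alpha>0$. The asymptotic loss cannot be bounded by $\mathcal E^\alpha$ times a polynomial in the number of states, the mixing time, the distribution mismatch and $1/\overline\lambda$. Averaging the rewards of the iterates does not help, since all late iterates are bad.
- **Stationarity is compatible with failure:** Theorem 4.1 does not contradict the bound of Qiu et al. [2019]. Their floor is exponentially small here, but softmax gradients can also be exponentially small near very poor policies.
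- **Both components are needed:** With a tabular critic, Theorem 4.2 gives $J(\pi_t)\to J^*$ on the same MDP. With the same TD fixed points but exact greedy improvement, the policy iteration bound $\limsup_k\|U^*-U^{\pi_k}\|_\infty\le2\gamma\mathcal E/(1-\gamma)^2$ [Bertsekas and Tsitsiklis, 1996, Proposition 6.2] gives a loss of at most $14\mathcal E$.
- **Scope:** The instance is finely tuned and its time scales are exponentially long. We make no claim about typical MDPs, regularized actors or the single-trajectory algorithm.

The proof of Theorem 4.1 has three parts.

*A slope of ties.* The MDP contains $H$ layers whose values grow by a factor $3/2$ per layer. The two options in a layer are tied when the lower layers are in one particular configuration. A Gray code passes through every configuration using only such ties, as on the cubes of Klee and Minty [1972] and Melekopoglou and Condon [1994]. A tiny error thus suffices to reach the bad configuration.

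*A latch.* Between ties, the true advantage pushes the actor back toward the better option. We duplicate each action and use the critic's error to unbalance the duplicates, which slows this recovery by any desired factor. Li et al. [2023] exploit a related slowdown caused by a third action. Here it is switched on and off forever, and the resulting cycle attracts every initialization.

*A clock.* We show that an aggregation critic can add any prescribed polynomial of the occupancy measure to the rewards that the actor perceives. Extra states then act as an analog computer, in the sense of Shannon [1941], and generate the Gray code.

# Supplementary Material

## A Pathwise Analysis of the Actor

Define $\widehat Q^\pi=r+\gamma P\Phi\omega^*(\pi)$ and $\widehat A^\pi(s,a)=\widehat Q^\pi(s,a)-\sum_b\pi(b\mid s)\widehat Q^\pi(s,b)$. These are continuous on the closed set of all policies. In this section, constants may depend on the instance, on $\beta_0$ and on $R$.

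Fix a state $s$ and omit it from the notation. Write the update as $\theta_{t+1}(a)=\theta_t(a)+\beta_tg_t(a)$, where $g_t(a)=\delta_t\mathbf 1\{s_t=s\}(\mathbf 1\{a_t=a\}-\pi_t(a))$ is bounded. Assumption 3.1 gives

$$\mathbb E[g_t(a)\mid\mathcal F_t]=d_t\pi_t(a)\big(\widehat A_t(a)+O(t^{-1/2})\big),\qquad\mathbb E[g_t(a)^2\mid\mathcal F_t]=O(\pi_t(a)).\tag{3}$$

The update preserves $\sum_a\theta_t(a)$, so we may take this sum to be zero. Put

$$w_t(a)=e^{-\theta_t(a)},\qquad m_t=\Big(\sum_ae^{\theta_t(a)}\Big)^{-1},\qquad M(t,t')=\sum_{k=t}^{t'-1}\beta_km_k.$$

Then $\prod_aw_t(a)=1$, $\pi_t(a)=m_t/w_t(a)$ and $m_t\le1/|\mathcal A(s)|$.

**Lemma A.1.** *Almost surely, for all large $t$, all $t'\ge t$ and all $a$,*

$$\Big|w_{t'}(a)-w_t(a)+\sum_{k=t}^{t'-1}\beta_km_kd_k\widehat A_k(a)\Big|\le Ct^{-1/8}\big(w_t(a)+M(t,t')\big).\tag{4}$$

*Moreover, $M(t,\infty)=\infty$.*

*Proof.* Omit $a$. By (3), the increment $w_k(e^{-\beta_kg_k}-1)$ has conditional mean $-\beta_km_k(d_k\widehat A_k+O(k^{-1/2}))$. Its centered part $\xi_k$ satisfies $|\xi_k|\le C\beta_kw_k$ and $\mathbb E[\xi_k^2\mid\mathcal F_k]\le C\beta_k^2w_km_k$.

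Fix $t$ and $W=2^jw_t$ with $0\le j\le t$. Put $\zeta=t^{-1/8}$ and $\lambda=\zeta/(C\beta_tW)$. Stopped when $w$ exceeds $W$, the process

$$\exp\Big(\pm\lambda\sum_{k=t}^{t'-1}\xi_k-\lambda\zeta M(t,t')\Big)$$

is a supermartingale. By the maximal inequality, $|\sum\xi_k|$ exceeds $\zeta(W+M)$ before the stopping time with probability at most $2e^{-\lambda\zeta W}\le2e^{-ct^{1/4}}$.

For large $t$ we have $w_k\le2^tw_t$ on $[t,2t]$. The Borel–Cantelli lemma therefore gives $|\sum\xi_k|\le t^{-1/8}(2\max w+M)$ for all large $t$ and all $t'\le2t$, where the maximum is over $[t,t']$. Summing over dyadic blocks extends this to all $t'\ge t$, with a larger constant. It follows that $\max w\le C(w_t+M)$, and hence (4) holds.

If $M(t,\infty)$ were finite, every $w(a)$ would be bounded above by (4), and so bounded below because the product is one. Then $m_k$ would be bounded below, contradicting $\sum\beta_k=\infty$. ∎

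**Limit paths.** We use the standard ODE limit [Benaïm, 1999] on the closed policy space. Interpolate the iterates linearly, placing $\theta_t$ at time $\tau_t=\sum_{k<t}\beta_k$. Any sequence $t_n\to\infty$ has a subsequence along which $\pi(\tau_{t_n}+\cdot)$ and $\theta(\tau_{t_n}+\cdot)-\theta_{t_n}$ converge locally uniformly on $\mathbb R$. We call the limit a *limit path*.

By Azuma's inequality and Borel–Cantelli, the martingale noise over time intervals of bounded length tends to zero almost surely. So every limit path satisfies

$$\dot\theta(s,a)=d^\pi(s)\,\pi(a\mid s)\,\widehat A^\pi(s,a),\qquad\pi(\tau)\propto\pi(0)e^{\theta(\tau)-\theta(0)}.\tag{5}$$

Probabilities that vanish on a limit path vanish identically. The ratio $m(\tau)/m(0)$ is well defined, and $m$ is proportional to the geometric mean of the nonzero probabilities at $s$.

Call $s$ *stable* if $\liminf_t\pi_t(a\mid s)>0$ for every $a$. Then $\theta_t(s,\cdot)$ is bounded, and $w$ and $m$ themselves pass to the limit. We often use the following *backward argument*: a bounded function on $\mathbb R$ whose derivative is at most $-c<0$ whenever it exceeds some level never exceeds that level.

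The next lemma is analogous to the permanence criteria of population dynamics [Hofbauer and Sigmund, 1998].

**Lemma A.2.** *The following holds almost surely. Let $\mathcal B$ be a nonempty proper subset of $\mathcal A(s)$. For $b\in\mathcal B$, define either*

- *$\Gamma_b=\widehat A(b)$, or*
- *$\Gamma_b=\widehat A(b)-\widehat A(a)$, where $a\notin\mathcal B$ is a fixed action with $\liminf_t\pi_t(\mathcal B\cup\{a\})>0$.*

*Suppose that every limit path with $\pi(\mathcal B)\equiv0$ has a time $l>0$ such that $\int_0^lm\,d\,\Gamma_b>0$ for all $b\in\mathcal B$. Then $\liminf_t\pi_t(\mathcal B)>0$.*

*Proof.* Constants here may depend on the sample path. There is an $n$ such that, whenever $t\ge n$ and $\pi_t(\mathcal B)\le1/n$, some $t^+>t$ satisfies

$$\tau_{t^+}-\tau_t\le n,\qquad\sum_{k=t}^{t^+-1}\beta_km_kd_k\Gamma_{b}(\pi_k)\ge m_t/n\quad(b\in\mathcal B).$$

Otherwise a sequence of counterexamples would produce a limit path violating the hypothesis. Between $t$ and $t^+$, both $m$ and the probabilities change by a bounded factor. So the sum is at least $cM(t,t^+)$.

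Take a small $p\le1/n$ and a large $t$ with $\pi_t(\mathcal B)\le p$. Iterate $t\mapsto t^+$ as long as $\pi(\mathcal B)\le p$, and let $t'$ be any time reached. Let $b$ be the most probable action of $\mathcal B$ at time $t$. In the first case read $w(a)$ as $0$. In the second case, a small $p$ ensures $w(a)\le w(b)$ at $t$ and $t'$. In both cases (4) gives

$$0\le w_{t'}(b)-w_{t'}(a)\le2w_t(b)-\tfrac c2M(t,t').$$

Hence $M(t,t')\le Cm_t/\pi_t(\mathcal B)$. Since $M(t,\infty)=\infty$, the iteration stops, so $\pi(\mathcal B)$ returns above $p$.

Every sufficiently late excursion below $p$ thus starts with $\pi_t(\mathcal B)\ge p/2$ and ends while $M\le Cm_t$. As $m_t\le w_t(a')$ for every $a'$, (4) shows that no $w(a')$ grows by more than a bounded factor during the excursion. Their product is one, so none shrinks by more than a bounded factor either. Therefore $\pi(\mathcal B)$ stays above a positive constant. ∎

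## B Proof of Theorem 4.2

Let $\mathcal S_k$ be the set of states from which at most $k$ decisions can be made along $P$. Put $\mathcal L_k=\limsup_t\max_{\mathcal S_k}(U^*-U^{\pi_t})$, so that $\mathcal L_0=0$.

Take $s\in\mathcal S_k$ with more than one action. Its successors lie in $\mathcal S_{k-1}$. Let $a^*$ be optimal at $s$, and suppose that $b$ has optimality gap greater than $\mathcal L_{k-1}+2\mathcal E$. Then $\widehat A_t(a^*)-\widehat A_t(b)$ is eventually bounded below by a positive constant. By Lemma A.1, $w_t(b)-w_t(a^*)\to\infty$, so $\pi_t(b)=m_t/w_t(b)\to0$.

The asymptotic loss at $s$ is thus at most $\mathcal L_{k-1}+2\mathcal E$ from the action, plus $\mathcal L_{k-1}$ from the successors. The loss at a single-action state is a discounted average of the losses at the next decision. Hence $\mathcal L_k\le2\mathcal L_{k-1}+2\mathcal E$ and $\mathcal L_D\le2^{D+1}\mathcal E$. Finally, $J^*-J(\pi)=(1-\gamma)\nu^\top(U^*-U^\pi)$. ∎

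## C Polynomial Errors from an Aggregation Critic

A *core* is an MDP $(\mathcal S_0,P_0,r_0)$ with discount factor $3/4$ and a distribution $\nu_0$ of full support. Let $U_0^\pi$ be its value function, and define

$$d_0^\pi=\tfrac14\nu_0+\tfrac34d_0^\pi P_{0,\pi},\qquad\rho^\pi(s,a)=d_0^\pi(s)\pi(a\mid s).$$

**Lemma C.1.** *For each state-action pair $\xi$ of a core, let $e_\xi$ be a polynomial in $\rho$, called its bonus. Suppose that the bonuses have $N_0\ge1$ monomials in total, of bounded degree and with coefficients at most $B$ in absolute value. One can add $O(N_0)$ single-action states, with rewards $O(N_0B)$, to obtain a restart MDP with $\gamma=7/8$ and an aggregation critic such that:*

1. *On the core, $d^\pi=d_0^\pi/4$. Each added state has $\nu=\Omega(1/N_0)$, and its stationary mass varies with $\pi$ by a bounded factor.*
2. *On the core, $\widehat Q^\pi$ equals, up to a constant, the action-value function of $\pi$ in the core with rewards $r_0(\xi)+e_\xi(\rho^\pi)$.*
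3. *Both $\mathcal E$ and $|J(\pi)-\nu_0^\top U_0^\pi/16|$ are $O(N_0B)$.*
4. *There are two states whose values under $\widehat U^\pi$ are distinct and independent of $\pi$.*

*Proof.* Expand the bonuses in the variables $1+\rho(\xi)/10$. This changes $N_0$ and $B$ by bounded factors.

*States and cells.* Add an absorbing state $\bot$. For each term $c\prod_{j=1}^k(1+\rho(\xi_j)/10)$ of a bonus $e_\xi$, add states $v_0,\dots,v_k$ and $u_1,\dots,u_k$. Under $P$, each $u_j$ moves to $v_{j-1}$ and each $v_j$ moves to $\bot$. The state $v_0$ pays a reward $\varrho$, chosen below. For $\bot$ and for each $u_j,v_j$ with $j\ge1$, add a *relay* state that moves to it. All other added rewards are zero.

The cells are the pairs $C_j=\{u_j,v_j\}$ for $j\ge1$, the set of all relays, and singletons for the remaining states. Let $n$ be the number of added states. The restart distribution is $\nu_0/2$ on the core and $1/(2n)$ on each added state. Put $a=(1+\gamma)/(16n)$.

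*Transitions from the core.* Write $\xi_{k+1}=\xi$ for the pair that owns a term. Define vectors indexed by core pairs:

$$\lambda_{u_j}=\tfrac1{10}\mathbf 1_{\xi_j},\qquad\lambda_{v_j}=\tfrac1{10}\big(2-\mathbf 1_{\xi_j}-\gamma\mathbf 1_{\xi_{j+1}}\big).$$

Their entries lie in $[0,1/5]$. Under $P$, a core pair $\xi'$ moves as follows.

- With total probability $6/7$, it follows $P_0$.
- With total probability $1/14$, it enters a relay. The relay of $u\ne\bot$ has probability $4a\lambda_u(\xi')/\gamma^2$. These probabilities sum to less than $0.062$, and the rest goes to the relay of $\bot$.
- With total probability $1/14$, it enters $\bot$ or the last state $v_k$ of one of its own terms. Each such $v_k$ has probability $2a/5$. These sum to less than $0.047$.

*Stationary masses.* Since $\gamma\cdot6/7=3/4$, we have $d^\pi=d_0^\pi/4$ on the core. Restarts and its relay give a state $u\in\{u_j,v_j\}$ the mass $a(1+\lambda_u^\top\rho)$. In addition, $v_j$ receives $\gamma a(\mathbf 1\{j<k\}+\rho(\xi_{j+1})/10)$ from $u_{j+1}$ or from $\xi$. Since $\sum\rho=1$,

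$$d^\pi(u_j)=a\big(1+\rho(\xi_j)/10\big),\qquad d^\pi(C_j)=a\big(2.2+\gamma\mathbf 1\{j<k\}\big).$$

Thus the mass of $C_j$ does not depend on the policy. The state $\bot$ and its relay have mass $\Theta(1)$, and all other added states have mass $\Theta(1/n)$. This proves (1).

*The fixed point.* By (2), $\widehat U(\bot)=0$, $\widehat U(v_0)=\varrho$, and $\widehat U(v_j)=\gamma\,\widehat U(v_{j-1})\,d^\pi(u_j)/d^\pi(C_j)$. Therefore

$$\widehat U(v_k)=\varrho K\prod_{j=1}^k\big(1+\rho(\xi_j)/10\big)$$

for a constant $K\in[4^{-k},1]$. Choose $\varrho=5c/(2\gamma aK)=O(N_0B)$. Then the transition from $\xi$ to $v_k$ adds exactly the desired term to $\widehat Q(\xi)$. The relays share one value and are entered with total probability $1/14$ from every core pair, so they add only a constant. Core states are singleton cells, which gives (2).

On added states, both $U^\pi$ and $\widehat U^\pi$ are $O(N_0B)$. On the core, both are within $O(N_0B)$ of $U_0^\pi$. This proves (3). For (4), take $\bot$ and a state $v_0$ with $\varrho\ne0$. ∎

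## D A Globally Attracting Latch

Let $\Lambda$ exceed a sufficiently large absolute constant, and set

$$\kappa=\Lambda^{-2},\qquad G=\Lambda^{10},\qquad T\ge G^{42}.$$

All implicit constants in this section are absolute.

Consider a state with four actions $(\sigma,i)$, where $\sigma\in\{+,-\}$ is the *option* and $i\in\{1,2\}$. Put $p_\sigma=\pi_{\sigma,1}+\pi_{\sigma,2}$. Given inputs $\Delta,\psi_+,\psi_-$, let $\ell=1+G(1-\psi_+-\psi_-)$ and define

$$\begin{aligned}q_{+,1}&=\Delta+\psi_+(p_-+\kappa),\qquad q_{-,1}=\psi_-(p_++\kappa),\\ q_{\sigma,2}&=q_{\sigma,1}+G^{-2}\big(\pi_{\sigma,1}-\pi_{\sigma,2}-\ell\,\pi_{\sigma,1}\pi_{\sigma,2}\big).\end{aligned}\tag{6}$$

Write $\bar q=\sum_a\pi_aq_a$ and $f=q_{+,1}-q_{-,1}$. In the application, $\Delta$ is the advantage of option $+$ and $\psi_\sigma$ is a command to switch to option $\sigma$.

Suppose that on every limit path $d\,\widehat A(a)=\lambda(\tau)(q_a-\bar q)$, where $\lambda$ lies between two positive constants. We measure time by $\int\lambda$, so that $\dot\theta_a=\pi_a(q_a-\bar q)$. We assume that in this time the inputs satisfy the following conditions.

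- **(S1)** The time axis is divided alternately into *windows* and *gaps*. The windows have alternating signs and lengths in $[T,\Lambda T]$. The gaps have length at most $\Lambda T$.
- **(S2)** At all times, $\psi_\pm\ge-G^{-2}$, $\psi_++\psi_-\le1+2G^{-2}$ and $-1/G\le\Delta\le\Lambda$.
- **(S3)** In a window of sign $\sigma$, we have $|\psi_\sigma-1|\le G^{-2}$, $|\psi_{-\sigma}|\le G^{-2}$ and $|\Delta|\le1/G$.
- **(S4)** In each gap, $|\psi_\pm|\le G^{-2}$ outside at most $\Lambda$ intervals, each of length at most $T/G$. The remaining intervals are called *quiet*.

**Lemma D.1.** *Under these conditions, almost surely, every limit path has $p_{-\sigma}\le G^{-20}$ throughout each gap that follows a window of sign $\sigma$.*

*Proof.* We always have $0\le\ell\le2G$, $|q_{\sigma,2}-q_{\sigma,1}|\le1/G$ and $|q_a-\bar q|\le2\Lambda$. In quiet intervals $\ell\ge G$. In a window of sign $\sigma$,

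$$\ell\le2,\qquad\sigma f=p_{-\sigma}+\kappa+O(1/G).\tag{7}$$

**Step 1: the imbalance between duplicates.** When both probabilities are positive, put $y_\sigma=1/\pi_{\sigma,2}-1/\pi_{\sigma,1}$. Then $q_{\sigma,2}-q_{\sigma,1}=G^{-2}\pi_{\sigma,1}\pi_{\sigma,2}(y_\sigma-\ell)$. Direct differentiation gives

$$\frac{d}{d\tau}\frac1{\pi_a}=-(q_a-\bar q)+\frac1{\pi_a}\sum_{b<b'}\pi_b\pi_{b'}(\pi_b-\pi_{b'})(q_b-q_{b'}).$$

Separating the pair inside option $\sigma$, we obtain

$$\dot y_\sigma=-G^{-2}\big(1+(\pi_{\sigma,1}-\pi_{\sigma,2})^2\big)\pi_{\sigma,1}\pi_{\sigma,2}(y_\sigma-\ell)+O(\Lambda|y_\sigma|p_{-\sigma}).$$

If $p_\sigma\ge1/4$, then $\pi_{\sigma,1}\pi_{\sigma,2}\asymp(1+|y_\sigma|)^{-1}$. This yields the following relaxation property.

**(R)** If $p_\sigma\ge1/4$, $\Lambda|y_\sigma|p_{-\sigma}\le G^{-4}$ and $|y_\sigma-\ell|\ge1$, then $y_\sigma$ moves toward $\ell$ at speed $\gtrsim G^{-3}$.

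**Step 2: the state is stable.** We apply Lemma A.2 four times. Its integrals are unchanged by the change of time.

*(a) Option $+$ persists.* Consider a limit path with $p_+\equiv0$. The advantage $q_{+,i}-\bar q$ is at least $-2\kappa$ at all times and at least $1/2$ in $+$ windows. Let $[l_0,l]$ be the first complete $+$ window after time $0$, so that $l_0\le4\Lambda T$.

We claim that $m\gtrsim\max_{[0,l_0]}m$ on the second half of this window. If one action of option $-$ has probability zero, then $m$ is constant. Otherwise $m\propto\sqrt{\pi_{-,1}\pi_{-,2}}$, a decreasing function of $|y_-|$. By (R), $|y_-|$ decreases while it exceeds $2G+1$. If it stays above that level on $[0,l_0]$, the claim follows. If not, then $|y_-|\le2G+1$ at time $l_0$, and (R) gives $|y_-|\le3$ after a further time $O(G^4)$. The claim follows again.

Hence $\int_0^lm(q_{+,i}-\bar q)\ge(cT-8\kappa\Lambda T)\max_{[0,l_0]}m>0$. So $\liminf_tp_+>0$.

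*(b) Both actions of option $+$ persist.* If one of them has probability zero on a limit path, its $q$-value exceeds that of its duplicate by $G^{-2}p_+>0$. Apply the second case of Lemma A.2.

*(c) Option $-$ persists.* Consider a limit path with $p_-\equiv0$. By (b), $y_+$ is bounded, so (R) and the backward argument give $|y_+|\le2G+1$. Normalize $m=\sqrt{\pi_{+,1}\pi_{+,2}}$. After a delay $O(G^4)$, (R) gives $m\asymp1$ in each window and $m=O(G^{-1/2})$ in each quiet interval. So the integral of $m$ over a gap is $O(\Lambda TG^{-1/2})$.

The advantage $q_{-,i}-\bar q$ is at least $1/2$ in $-$ windows, $-2\kappa$ in $+$ windows and $-2\Lambda$ in gaps. Up to the end of the first complete $-$ window, its integral against $m$ is at least

$$cT-O(\kappa\Lambda T)-O(\Lambda^2TG^{-1/2})>0.$$

So $\liminf_tp_->0$.

*(d) Both actions of option $-$ persist,* by the argument of (b).

**Step 3: reduction to one coordinate.** Fix a limit path. By Step 2, $w$ and $m$ are bounded above and below, and $\dot w_a=-m(q_a-\bar q)$. Put $D_\sigma=w_{\sigma,2}-w_{\sigma,1}=my_\sigma$ and $X=w_{-,1}-w_{+,1}$. Then

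$$\dot D_\sigma=-G^{-2}\pi_{\sigma,1}\pi_{\sigma,2}(D_\sigma-\ell m),\qquad\dot X=mf.$$

Since $0\le\ell m\le G/2$, the backward argument gives $0\le D_\sigma\le G/2$. Call option $\sigma$ *leading* if $\sigma X\ge0$. In that case $(\sigma,1)$ is a most probable action, so $w_{\sigma,1}\le1$ and $\pi_{\sigma,1}\ge1/4$.

We claim that $y_\sigma\le G^{15}$ whenever $\sigma$ leads. If $X=0$, then $\prod w_a=1$ gives $w_{\pm,1}\ge1/G$. Hence $m\ge1/(4G)$ and $y_\pm\le2G^2$.

Now suppose that $\sigma$ leads at time $\tau$ and $y_\sigma(\tau)>2G^2$. Let $(\tau_0,\tau]$ be the maximal interval ending at $\tau$ on which $y_\sigma>2G^2$. There $X\ne0$, so $\sigma$ leads throughout and $\dot D_\sigma\le-cG^{-2}m$. Thus $\tau_0$ is finite, and

$$\int_{\tau_0}^\tau m=O(G^2)\,D_\sigma(\tau_0)=O(G^4)\,m(\tau_0).$$

Because $|\dot w_a|\le2\Lambda m$ and $m\le w_a$, each $w_a$ grows by a factor $O(\Lambda G^4)$ at most. Each $w_a$, and hence $m$, therefore shrinks by a factor $O(\Lambda^3G^{12})$ at most. So $y_\sigma(\tau)\le D_\sigma(\tau_0)/m(\tau)=O(\Lambda^3G^{14})\le G^{15}$, as claimed.

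Let $F=X|X|$ and $\chi=2m|X|$, so that $\dot F=\chi f$. For the leading option $\sigma$,

$$m^2\,w_{-\sigma,1}w_{-\sigma,2}=\pi_{\sigma,1}\pi_{\sigma,2},\qquad|X|\le w_{-\sigma,i}\le|X|+G.$$

It follows that $\chi\le1$ and $p_{-\sigma}\le2m/|X|\le1/|F|$.

Call a time *deep* if $|F|\ge G^{20}$. At deep times, $\chi\asymp(1+y_\sigma)^{-1/2}$ and $\Lambda y_\sigma p_{-\sigma}\le G^{-4}$, so (R) applies. After $G^{19}$ consecutive units of deep time inside a window, we therefore have $\chi\asymp1$. After the same delay inside a quiet interval, we have $\chi=O(G^{-1/2})$.

**Step 4: one gap and one window.** On an interval of deep times within a gap, (S4) gives $\int\chi=O(\Lambda TG^{-1/2})$. Since $|f|\le2\Lambda$, any two values of $F$ in one gap differ by at most

$$E=2G^{20}+O(\Lambda^2TG^{-1/2})=O(T\Lambda^{-3}).\tag{8}$$

In a window of sign $\sigma$, the quantity $Y=\sigma F$ increases by (7). There are three regimes.

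- If $Y\le-G^{20}$, then $p_{-\sigma}\ge1/2$. So $\dot Y\gtrsim1$ after a delay $G^{19}$.
- If $|Y|\le G^{20}$, then every $w_a\le2G^{10}$, so $m\gtrsim G^{-30}$. As $\sigma\dot X\ge m\kappa/2$, this regime lasts at most $G^{41}$.
- If $Y\ge G^{20}$, then $\dot Y\le2\kappa$, and $\dot Y\gtrsim\kappa$ after a delay $G^{19}$.

Distinguish whether or not the first regime lasts for time $T/2$. In either case, the initial and final values $Y_0,Y_1$ satisfy

$$\min\{Y_0+cT,\ c\kappa T\}\le Y_1\le\max\{Y_0,G^{20}\}+2\kappa\Lambda T.\tag{9}$$

**Step 5: conclusion.** Let $\overline Y<\infty$ be the supremum of $Y_1$ over all windows. The signs alternate, so (8) shows that every window has $Y_0\ge-\overline Y-E$. By the lower bound in (9), the next window has $Y_0\le\max\{\overline Y-cT,0\}+2E$. By the upper bound,

$$\overline Y\le\max\{\overline Y-cT,0\}+O(T/\Lambda).$$

For large $\Lambda$, this forces $\overline Y=O(T/\Lambda)$. Then (9) gives $Y_1\ge c\kappa T$ in every window. Throughout the following gap, $\sigma F\ge c\kappa T-E\ge G^{20}$, so $p_{-\sigma}\le G^{-20}$. ∎

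## E A Globally Attracting Clock

Suppose that an instance from Lemma C.1 contains two-action states $1,\dots,I$, called *helpers*, with a common stationary mass $d$ that does not depend on the policy. Put $x_i=\pi(+\mid i)-\pi(-\mid i)$, and suppose that $\widehat Q(i,+)-\widehat Q(i,-)=\eta f_i(x)$ for some $\eta>0$. Then (5) becomes

$$\dot x_i=\tfrac14\eta d\,(1-x_i^2)^2f_i(x).$$

The first two helpers form the clock. With $r^2=x_1^2+x_2^2$ and a speed parameter $0<\Omega\le1/10$, let

$$f_1=(\tfrac14-r^2)x_1-\Omega(1-x_2^2)^2x_2,\qquad f_2=(\tfrac14-r^2)x_2+\Omega(1-x_1^2)^2x_1.$$

Put $(x_1^*,x_2^*)(\varphi)=\frac12(\cos\varphi,\sin\varphi)$. Each later helper is a *gate*. This means that $f_i$ is a polynomial in $x_1,\dots,x_i$, and that there is a smooth $2\pi$-periodic function $x_i^*$ with values in $(-1,1)$ such that $f_i(x_1^*(\varphi),\dots,x_{i-1}^*(\varphi),u)$ has the sign of $x_i^*(\varphi)-u$ for all $u\in[-1,1]$.

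**Lemma E.1.** *Fix the gates and $\zeta>0$. For all sufficiently small $\Omega$, almost surely, every limit path has an angle $\varphi(\tau)$ such that*

$$\tfrac9{64}\Omega\eta d\le\dot\varphi\le\tfrac14\Omega\eta d,\qquad|x_i-x_i^*(\varphi)|\le\zeta\quad\text{for all }i.$$

*Proof.* For $i\le2$ we have $x_if_i<0$ when $|x_i|=1$. By Lemma A.2, both clock states are stable.

We next show that the noise moves the clock away from the origin. Let $v_i=\theta(i,+)-\theta(i,-)$ and $v=(v_1,v_2)$, so that $x_i=\tanh(v_i/2)$. For $|v|\le1/2$, the vector field (5) satisfies $v\cdot\dot v\ge c|v|^2$. By Lemma C.1(4), Assumption 3.1 and the restarts, the conditional second moment of $\delta_t$ at a clock state is bounded below for large $t$. Hence, by (3),

$$\mathbb E\big[|v_{t+1}|^2-|v_t|^2\mid\mathcal F_t\big]\ge2\beta_t\big(c|v_t|^2-C|v_t|t^{-1/2}\big)+c\beta_t^2\ge\tfrac c2\beta_t^2$$

for large $t$, as long as $|v_t|\le1/2$. Since $\sum\beta_t^2=\infty$, optional stopping shows that $|v_t|>1/2$ infinitely often. So $r_t>1/5$ infinitely often.

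On limit paths,

$$r\dot r=\tfrac14\eta d\,(\tfrac14-r^2)\sum_{i\le2}x_i^2(1-x_i^2)^2.$$

Infinitely many descents of $r_t$ from $1/5$ to $1/10$ would give a limit path with $r(0)=1/5$ and $r\le1/5$ just afterward, which is impossible. So $r$ is bounded away from zero on limit paths, and the backward argument gives $r\equiv1/2$. On this circle $\dot\varphi=\frac14\Omega\eta d(1-x_1^2)^2(1-x_2^2)^2$, which lies in the stated range.

We treat the gates by induction. Shrink $\zeta$ so that $|x_i^*|\le1-2\zeta$. By compactness there is a $\zeta'>0$ with the following property: if the inputs are within $\zeta'$ of their ideal values and $|x_i-x_i^*|\ge\zeta$, then $f_i$ points toward $x_i^*$ and $|f_i|\ge\zeta'$. For small $\Omega$, the inputs have this accuracy by induction.

Lemma A.2 now shows that the gate is stable, and the backward argument gives $|x_i|\le1-\zeta$. Whenever $|x_i-x_i^*|\ge\zeta$, the gate thus moves toward $x_i^*$ at speed at least $\frac14\eta d\zeta^2\zeta'$. The target moves at speed $O(\Omega\eta d)$. For small $\Omega$, the backward argument gives $|x_i-x_i^*|\le\zeta$. ∎

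## F Proof of Theorem 4.1

Set $L_h=(2/3)^{H-h}$, $\eta=L_0$ and $\Lambda=4^H$. Let $\kappa$ and $G$ be as in §D, and put $\iota=G^{-2}$. Throughout, $H$ is sufficiently large.

**The core.** It consists of the following states.

- An absorbing state $o$, with reward zero.
- Two single-action states $s_0^\pm$ and $O(H)$ helpers. All of their actions pay zero and lead to $o$.
- Four-action states $s_h^\pm$ for $1\le h\le H$. At either state, the action $(\sigma,i)$ pays $\sigma L_h/2$ and leads to $s_{h-1}^\sigma$.
- A four-action state $z$, regarded as layer $H+1$. The action $(+,i)$ pays zero and leads to $s_H^+$. The action $(-,i)$ pays $-3/4$ and leads to $o$.

Let $\nu_0(z)=1-\varepsilon$. Give mass $\varepsilon/3$ to $o$, and spread $\varepsilon/3$ uniformly over the helpers. Spread the last $\varepsilon/3$ over the states $s_h^\pm$, $0\le h\le H$, in proportion to $(H+1-h)^{-2}$.

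The helpers have a common constant mass, and $d_0^\pi\ge\nu_0/4\gtrsim H^{-3}$ everywhere. With $k=H+1-h$, every policy satisfies

$$\varepsilon k^{-2}\lesssim d_0^\pi(s_h^\pm)\lesssim(3/4)^k+\sum_{j=1}^k(3/4)^{k-j}j^{-2}\lesssim k^{-2}.$$

So the mass of each core state varies with the policy by a factor $O(1/\varepsilon)$.

**The ties.** Suppose that $s_0^\pm$ has value $\pm b_0L_0$ and that $s_h^\pm$ plays option $\pm b_h$, where $b_h\in\{+,-\}$. Then $s_h^\pm$ has value $\pm u_h$, with

$$u_0=b_0L_0,\qquad u_h=b_h\big(L_h/2+\tfrac34u_{h-1}\big).$$

Note that $L_h/2=\frac34L_{h-1}$. Consequently,

$$b_0=\dots=b_{h-2}=+,\quad b_{h-1}=-\qquad\Longrightarrow\qquad u_{h-1}=-L_{h-1}.\tag{10}$$

In this configuration the two options in layer $h$ are tied. This includes the case $h=H+1$.

**The schedule.** Divide the circle into $N=2^{H+3}$ equal arcs, indexed in order by $2n+j$ with $j\in\{0,1\}$. Let $n_0,\dots,n_{H+1}$ be the binary digits of $n$, starting from the least significant. A window will be an arc with the $\iota$-neighborhoods of its endpoints removed.

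- For $1\le h\le H$, the windows of layer $h$ come from the arcs with $j=0$, $n_0=\dots=n_{h-1}=0$ and $n_h=1$. Their sign for $s_h^\pm$ is $\pm(-1)^{1+n_{h+1}}$.
- The windows of $z$ come from the two arcs with $n=2^{H+1}$. The sign is $+$ for $j=0$ and $-$ for $j=1$.
- The bottom bit is $b_0=(-1)^{n_0+n_1}$.

For each four-action state, the signs of its windows alternate. Consider an arc containing a window of layer $h$, and a layer $1\le h'<h$. That layer is in a gap, and its last window had index $n-2^{h'}$. The sign of that window for $s_{h'}^+$ was $(-1)^{n_{h'+1}}$. Also $b_0=(-1)^{n_1}$. So the most recent signs of the lower layers form exactly the configuration (10).

**The gates.** The digits of the arc index are given by the signs of $\sin(2^i\varphi)$ for $0\le i\le H+2$. Three types of gate suffice, where $u$ and $a$ denote values held by earlier helpers.

- A polynomial $p$ of earlier values, with range in $[-1,1]$, is held as $2x$ by the gate $f=p-2x$.
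- The value $a=\sqrt{u^2+\iota^4}$ is held as $1+x$ by the gate $f=u^2+\iota^4-(1+x)^2$.
- The value $u/a$ is held as $2x$ by the gate $f=u-2ax$.

The double-angle formulas give all the sines with $O(H)$ gates. From each sine $u$, form the soft sign $u/\sqrt{u^2+\iota^4}$ and the soft digits $(1\pm u/\sqrt{u^2+\iota^4})/2\in[0,1]$. At distance at least $\iota$ from the arc endpoints, these are within $O(\iota^2)$ of the true signs and digits.

For each four-action state, let $\psi_\sigma$ be the product of soft digits that specifies its arcs of sign $\sigma$. The two products differ only in one complementary factor, so their sum is at most one. Let $\widehat b_0$ be the product of the soft signs for $n_0$ and $n_1$. By sharing partial products, $O(H)$ gates of bounded degree compute all these signals.

Apply Lemma E.1 with $\zeta=G^{-3}$. On every limit path, the signals then satisfy the conditions on $\psi_\pm$ in (S2) and (S3). They satisfy $|\psi_\pm|\le G^{-2}$ in gaps, away from the $\iota$-neighborhoods of arc endpoints. Moreover $|\widehat b_0|\le1+G^{-2}$ at all times, and $|\widehat b_0-b_0|\le G^{-2}$ in all windows.

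**The bonuses.** We apply Lemma C.1 with the following bonuses.

- At helper $i$, use $e_{i,+}=\eta\,\pi(-\mid i)f_i$ and $e_{i,-}=-\eta\,\pi(+\mid i)f_i$.
- At a four-action state $s$, use $e_{s,a}=\eta\,d_0(s)^3(q^0_a-\bar q^0)$, where $q^0$ is (6) with $\Delta=0$.
- At $s_0^\pm$, use $\pm\eta\,\widehat b_0$.

These are polynomials in $\rho$. Indeed, helper probabilities are constant multiples of entries of $\rho$, and $q_a^0-\bar q^0$ has degree at most three in $\pi(\cdot\mid s)=\rho(s,\cdot)/d_0(s)$. In total there are $O(H)$ monomials, of degree at most six and with coefficients at most $H^{O(1)}\eta$.

Lemma C.1 now gives the size, mass and error bounds in parts 1–3. All rewards lie in $[-1,1]$. Omit the indicator of $\bot$ from the features. Stationarity and the restarts into $\bot$ give

$$\omega^\top A_\pi\omega=\tfrac12\mathbb E\big[(\phi(s)^\top\omega-\phi(s')^\top\omega)^2\big]\ge\tfrac12(1-\gamma)^2\min_s\nu(s)^2\,\|\omega\|^2,$$

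so $\overline\lambda\ge H^{-O(1)}$.

**The latches follow the schedule.** The first two kinds of bonus have mean zero under $\pi(\cdot\mid s)$, so they do not change state values. Let $\widetilde Q$ be the action-value function of the core when only the bonuses at $s_0^\pm$ are added. By Lemma C.1(2), the helpers have the dynamics of §E. Each four-action state $s$ has the dynamics of §D, with

$$\lambda=\tfrac14\eta\,d_0(s)^4,\qquad\Delta=\frac{\widetilde Q(s,+)-\widetilde Q(s,-)}{\eta\,d_0(s)^3}.$$

In the time $\int\lambda$, one unit of angle lasts between $\Theta$ and $O(H^{12})\Theta$, for a number $\Theta$ proportional to $1/\Omega$. Put $T=\pi\Theta/N$, and take $\Omega$ so small that $T\ge G^{42}$. Each window then lasts at least $T$, and a full turn lasts $O(NH^{12})T\le\Lambda T$. A gap meets at most $N+1\le\Lambda$ endpoint neighborhoods, each lasting at most $T/G$. This proves (S1) and (S4).

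Under every policy of the layers, the perceived values in layer $h$ are at most $L_h+G^{-2}$ in absolute value. So the numerator of $\Delta$ lies in $[-2G^{-2},3]$. Since $1/(\eta d_0^3)=O(H^9(3/2)^H)$, we get $-1/G\le\Delta\le\Lambda$, which completes (S2).

It remains to bound $\Delta$ in windows, which we do by induction on the layer $h$. Suppose that the conclusion of Lemma D.1 holds in layers $1,\dots,h-1$. In a window of layer $h$, those layers play the configuration (10), up to probabilities $G^{-20}$. Also $|\widehat b_0-b_0|\le G^{-2}$. The numerator of $\Delta$ is therefore $O(G^{-2})$, so $|\Delta|\le1/G$. Thus (S3) holds, and Lemma D.1 applies to layer $h$. The induction covers all layers, including $z$.

**The average reward.** The true core values satisfy $|U_0^\pi|\le1$ and

$$U_0^\pi(z)+\tfrac34=\tfrac34\,p_+(z)\,\big(U_0^\pi(s_H^+)+1\big)\ge0.$$

Fix a limit path. Outside the two arcs with $n=2^{H+1}$, the state $z$ is in a gap following a $-$ window, so $p_+(z)\le G^{-20}$. Inside these arcs, layers $1,\dots,H$ play the configuration (10) for $h=H+1$, up to probabilities $G^{-20}$. The true values at $s_0^\pm$ differ from those in (10) by only $\eta$, so $U_0^\pi(s_H^+)+1=O(\eta)$.

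Hence $U_0^\pi(z)\le-3/4+O(\eta)$ at all times on every limit path. Every subsequential limit of $\pi_t$ lies on a limit path. By Lemma C.1(3), almost surely,

$$\limsup_{t\to\infty}J(\pi_t)-J_{\min}\le\frac{2\varepsilon}{16}+H^{O(1)}\eta\le\varepsilon.$$

Finally, playing option $+$ everywhere gives $U_0(z)=3/4-O(\eta)$, while playing option $-$ gives $U_0(z)=-3/4$. Therefore

$$J^*-J_{\min}\ge\tfrac1{16}\big(\tfrac32(1-\varepsilon)-2\varepsilon\big)-H^{O(1)}\eta\ge\tfrac1{12}.$$

No choice in the construction depends on $\theta_0$, $\beta_0$ or $R$. This completes the proof. ∎
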